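\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\mcI}{\mathcal{I}}
\newcommand{\mcH}{\mathcal{H}}
\newcommand{\mcN}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tX}{\tilde X}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Deep clustering: A sharp link between noisy discriminative models and K-means, at global and local optima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\IEEEtitleabstractindextext{%
\begin{abstract}
Jabi et al. argued that maximizing the mutual information by an alternating direction method (MI-ADM) amounts to soft K-means. Their argument, which rests on weight decay, has since been refuted. This study shows that a link does exist, and that it comes from another ingredient of these models: the classifier is trained on corrupted inputs. For Gaussian noise, an unrestricted classifier and a free number of clusters, every maximizer of the MI-ADM objective minimizes the soft K-means loss within a factor of $2$, on every data set and in every dimension. For a general penalty weight $\rho$, the factor is $1+\rho$, and it cannot be improved. The same factor bounds the excess loss, so the two problems have identical solutions on Gaussian mixtures of matching variance. The link extends to local optima. Every ADM fixed point that is stable under infinitesimal splitting of its clusters is within a constant factor of the \emph{global} soft K-means optimum, and it recovers $M$ Gaussian classes at a separation of order $\sqrt{\log M}$. Both guarantees fail for the stable fixed points of soft K-means itself, the second even at a separation of order $\sqrt M$.
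\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

\IEEEPARstart{C}{lustering} methods are usually divided into two families. Generative methods, such as K-means, describe each cluster by a prototype. Discriminative methods train a classifier without labels, often by maximizing the mutual information (MI) between its input and its output \cite{Bridle,Krause}. In deep clustering, the classifier is typically also asked to reproduce, from a corrupted input, the assignment of the clean one \cite{Dizaji,Hu}. Discriminative models have often done better in experiments, which raises two questions. Do they look for different clusters than K-means? And if they look for similar clusters, why should they find them more reliably?

Jabi et al. \cite{Jabi} addressed the first question. They introduced the MI-ADM objective and claimed that, with logistic posteriors and an $L_2$ penalty, it is equivalent to soft K-means. They also pointed to three gaps: the method has no optimality guarantee, no rigorous relation between MI and clustering accuracy was known to them, and a possible link to normalized cut was unexplored. Zhang and Boykov \cite{Zhang} later showed that the proof of equivalence omits the softmax normalization. They gave a counterexample, and proved that the $L_2$ penalty leads to margin maximization instead.

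The closest positive result comes from the information bottleneck \cite{Tishby}. Correcting an earlier attempt \cite{Still}, Strouse and Schwab \cite{Strouse} applied the bottleneck to data smoothed by Gaussian noise. They obtained K-means updates for small noise, after replacing the distribution of each cluster by a Gaussian approximation. This does not compare the optima of the two exact objectives. On the second question, bad local optima of K-means and of mixture likelihoods are well documented \cite{Jin,Qian}, and entropic transport losses have been studied as a remedy \cite{Mena}. Accuracy guarantees for learning with corrupted inputs were proved in \cite{Wei,HaoChen}, for global optimizers of other objectives.

We answer both questions for MI-ADM with noisy inputs. To our knowledge, these are the first constant-factor guarantees on the soft K-means loss of its global or local optima. The contributions are as follows.

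\begin{itemize}
\item On arbitrary data, every maximizer is a $(1+\rho)$-approximate minimizer of soft K-means, where $\rho$ is the ADM penalty weight ($\rho=1$ in \cite{Jabi}). The factor is optimal (Proposition~\ref{prop:main}). It also holds for the excess over the Shannon lower bound (Proposition~\ref{prop:excess}) and, with a Bregman distortion, for dropout (Proposition~\ref{prop:bregman}).

\item Global optimization is not needed. For $\rho\ge1$, every stable fixed point of ADM is a $5(1+\rho)$-approximate minimizer of soft K-means. The factor is $1+\rho$ if its objective is at least that of the one-cluster solution (Proposition~\ref{prop:local}). Stability is a condition on the relaxed normalized cut of each cluster.

\item Stable fixed points neither merge nor subdivide well-separated, strongly log-concave classes, with bounds that have no explicit dependence on the dimension (Proposition~\ref{prop:recovery}). Soft K-means has neither of these two local guarantees (Proposition~\ref{prop:bad}).
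\end{itemize}

Our model is an idealization of the one trained in \cite{Dizaji,Jabi}. The classifier is unrestricted, the noise acts on its input, and there is no weight decay or reconstruction term. The number of clusters is set by the noise level. If it is fixed in advance, the local results apply to those solutions that pass the stability test.

\section{Discriminative clustering with noisy inputs}

Let $X\in\Real^d$ be a data point, with $\E\|X\|^2<\infty$. Its law may be uniform on a data set of $N$ points, or it may be a population distribution. The corrupted input is $\tX=X+\sigma\xi$, where $\xi\sim\mcN(0,I)$ is independent of everything else.

A \emph{clustering} is a Markov kernel $q$ that draws a label $K\sim q(\cdot|X)$, with $\mcI(K;X)<\infty$. Labels may take values in any standard Borel space. We write $\pi$ for the law of $K$, $\nu_k$ for the law of $X$ given $K=k$, $\mu_k$ for the mean of $\nu_k$, and $P_k$ for the density of $\tX$ given $K=k$. Logarithms are natural.

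\subsection{Mutual information and auxiliary targets}

With finitely many labels, MI-ADM \cite{Jabi} maximizes the following objective over targets $q$ and classifier posteriors $p$:
\begin{align}\label{eq:adm}
&\E\sum_k q_k(X)\log p_k(\tX)-\sum_k\pi_k\log\pi_k\nonumber\\
&\qquad-\rho\,\E\,\KL\big(q(X)\,\|\,p(\tX)\big).
\end{align}
As in \cite{Dizaji}, the targets use the clean input and the classifier uses the corrupted one. Expression \eqref{eq:adm} equals $\mcI(K;X)-(1+\rho)\E\,\KL(q(X)\|p(\tX))$. The best classifier is $p_k(y)=\Pr(K=k|\tX=y)$, and substituting it leaves
\begin{equation}\label{eq:L}
L(q)=(1+\rho)\,\mcI(K;\tX)-\rho\,\mcI(K;X).
\end{equation}
This is the bottleneck objective considered in \cite{Strouse}, and it makes sense for any label space. The one-cluster solution has $L=0$. Throughout, we use the notation
\begin{gather*}
t=\frac{\rho}{1+\rho},\qquad s=\rho\sigma^2,\qquad D(q)=\frac{\E\|X-\mu_K\|^2}{2\sigma^2},\\
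R(q)=\mcI(K;X),\qquad J(q)=\mcI(X;\tX|K).
\end{gather*}
Since $\mcI(X;\tX)=\mcI(K;\tX)+J(q)$, maximizing $L$ is the same as minimizing
\begin{equation}\label{eq:C}
C(q)=(1+\rho)J(q)+\rho R(q)=(1+\rho)\mcI(X;\tX)-L(q).
\end{equation}

\subsection{Fixed points and stable clusterings}

Let $c_k(x)=\KL(\mcN(x,\sigma^2I)\|P_k)$, so that $J(q)=\E\,c_K(X)$. For fixed $p$, the exact target step in \eqref{eq:adm} has the optimality condition
\[
q_k(x)\propto\pi_k^{-1/\rho}\exp\big(\E\log p_k(x+\sigma\xi)/t\big).
\]
The exact classifier step gives $p_k\propto\pi_kP_k$. We therefore call $q$ a \emph{fixed point} if, for almost every $x$,
\begin{equation}\label{eq:fixed}
q(dk|x)=\frac{e^{-c_k(x)/t}}{Z(x)}\,\pi(dk),
\end{equation}
where $Z(x)$ is the normalizing constant. This is the self-consistency equation of \cite{Tishby}.

For the second-order condition, we use the test from deterministic annealing \cite{Rose}: duplicate the labels, and perturb the two copies in opposite directions. Let $f_k$ be uniformly bounded functions with mean zero under $\nu_k$. Replace $K$ by $(K,W)$, where $W=\pm1$ with probability $(1\pm\eta f_K(X))/2$. By the chain rule, this \emph{split} changes $L$ by
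\begin{equation}\label{eq:split}
(1+\rho)\,\E\,\psi\big(\eta\,\E[f_K(X)|\tX,K]\big)-\rho\,\E\,\psi\big(\eta f_K(X)\big).
\end{equation}
Here $\psi(u)=\frac{1+u}2\log(1+u)+\frac{1-u}2\log(1-u)$, which satisfies
\begin{equation}\label{eq:psi}
u^2/2\le\psi(u)\le(1+u^2)\,u^2/2,\qquad |u|\le1.
\end{equation}
We call $q$ \emph{stable} if no split increases $L$ at order $\eta^2$. Equivalently, for almost every $k$ and all $f\in L^2(\nu_k)$,
\begin{equation}\label{eq:stable}
\Var_k\big(\E_k[f(X)|\tX]\big)\le t\,\Var_k f(X),
\end{equation}
where the subscript denotes conditioning on $K=k$. Indeed, it suffices to test a countable, uniformly dense set of continuous functions with compact support. If one of them violates \eqref{eq:stable} on a set of labels of positive measure, splitting those labels increases $L$. Conditions of this type describe the phase transitions of the bottleneck \cite{Wu}.

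By the law of total variance, a stable clustering satisfies
\begin{equation}\label{eq:master}
\E\big\|\phi-\E[\phi|K]\big\|^2\le(1+\rho)\,\E\big\|\phi-\E[\phi|\tX,K]\big\|^2
\end{equation}
for every square-integrable embedding $\phi=\phi(X)$. Its K-means distortion in \emph{any} feature space is thus at most $1+\rho$ times the error of any denoiser of those features.

Stability is also a statement about normalized cut \cite{Shi}. Given $K=k$, draw $X'$ from the posterior of $X$ given $\tX$, and view the symmetric law of $(X,X')$ as the edge weights of a graph. Then \eqref{eq:stable} reads
\[
\frac{\E_k\big(f(X)-f(X')\big)^2}{2\,\Var_kf(X)}\ge\frac1{1+\rho}.
\]
When $f$ is an indicator, the left side is the normalized cut. A cluster is therefore stable exactly when the spectral relaxation of its normalized cut is at least $1/(1+\rho)$. On a finite data set, this is an eigenvalue test.

\begin{lemma}\label{lem:exist}
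$L$ has a maximizer, and every maximizer is a stable fixed point. On $N$ data points, some maximizer uses at most $N$ labels.
\end{lemma}

The proof is standard and is given in Appendix~\ref{app:exist}.

\section{Soft K-means}

The soft K-means loss at temperature $\tau$ is
\begin{equation}\label{eq:km}
\E\|X-\mu_K\|^2+\tau\,\mcI(K;X).
\end{equation}
This is the mass-constrained loss of \cite{Rose}. For balanced partitions with a given number of labels, its second term is $\tau\,\E\sum_kq_k\log q_k$ plus a constant, as in \cite{Jabi}. We take $\tau=2s$ and divide by $2\sigma^2$:
\begin{equation}
S(q)=D(q)+\rho R(q),\qquad S^*=\inf_qS(q).
\end{equation}

\begin{proposition}\label{prop:main}
Let $\rho,\sigma>0$ and let $q^*$ maximize $L$. For every clustering $q$,
\begin{equation}\label{eq:main}
D(q^*)+\rho R(q^*)\le(1+\rho)D(q)+\rho R(q).
\end{equation}
In particular, $S(q^*)\le(1+\rho)S^*$. For every $\rho$, no smaller factor is valid for all finite data sets.
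\end{proposition}

The factor in \eqref{eq:main} multiplies only the distortion of the competitor. If $\rho\to0$ at a fixed temperature, it tends to one uniformly over all data sets. The proof rests on the following comparison.

\begin{lemma}\label{lem:JD}
Every clustering satisfies $J\le D$. Every stable clustering satisfies $D\le(1+\rho)J$, and hence $S\le C$.
\end{lemma}

\begin{proof}
Let $m(u)=\E\|X-\E[X|\sqrt u X+\xi,K]\|^2$. This function is non-increasing, and the I-MMSE identity \cite{Guo}, applied in each cluster, states that $J=\frac12\int_0^{1/\sigma^2}m(u)\,du$. Thus
\begin{equation}\label{eq:immse}
\frac{m(1/\sigma^2)}{2\sigma^2}\le J\le\frac{m(0)}{2\sigma^2}=D.
\end{equation}
For a stable clustering, \eqref{eq:master} with $\phi(x)=x$ gives $m(0)\le(1+\rho)\,m(1/\sigma^2)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
By Lemmas~\ref{lem:exist} and~\ref{lem:JD},
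\[
S(q^*)\le C(q^*)\le C(q)\le(1+\rho)D(q)+\rho R(q).
\]
Appendix~\ref{app:sharp} shows that the factor is optimal.
\end{proof}

\subsection{The excess loss and exact equivalence}

In high dimension, much of the loss is unavoidable, and a factor of two may leave considerable room. We now remove the unavoidable part. Suppose that $X$ has a finite differential entropy $h(X)$. Expanding the divergence below gives
\begin{gather}
S(q)=S_0+\rho A(q),\label{eq:slb}\\
S_0=\rho\Big(h(X)-\frac d2\log(2\pi s)\Big),\nonumber\\
A(q)=\E\,\KL\big(\nu_K\,\|\,\mcN(\mu_K,sI)\big)\ge0.\nonumber
\end{gather}
The constant $S_0$ is the Shannon lower bound of rate-distortion theory.

\begin{proposition}\label{prop:excess}
If $h(X)$ is finite, every maximizer $q^*$ of $L$ satisfies
\begin{equation}\label{eq:excess}
S(q^*)-S_0\le(1+\rho)(S^*-S_0).
\end{equation}
If $X$ is a mixture of Gaussians with covariance $sI$, with any weights and any means, then the maximizers of $L$ are exactly the minimizers of $S$. Up to duplicated labels, they equal the Bayes posterior of the mixture.
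\end{proposition}

No separation is needed. The softmax form of the assignments, which was assumed in \cite{Jabi}, is here a conclusion. The main step is to show that noise brings a stable cluster towards a Gaussian at rate $t^2$. Related uses of maximal correlation appear in work on the entropic central limit theorem \cite{Courtade,Johnson}.

\begin{lemma}\label{lem:t2}
If a cluster satisfies \eqref{eq:stable}, then
\[
\KL\big(P_k\|\mcN(\mu_k,(s+\sigma^2)I)\big)\le t^2\,\KL\big(\nu_k\|\mcN(\mu_k,sI)\big).
\]
\end{lemma}

\begin{proof}
Translate so that $\mu_k=0$, and let $U\sim\nu_k$. For $r>0$, let $U_r$ be $U$ plus independent $\mcN(0,rI)$ noise, with density $\varphi_r$. Define
\begin{gather*}
G(r)=\KL\big(\varphi_r\|\mcN(0,(s+r)I)\big),\\
g_r(y)=\nabla\log\varphi_r(y)+\frac{y}{s+r},\qquad \Phi(r)=\E\|g_r(U_r)\|^2.
\end{gather*}
De Bruijn's identity states that $G'=-\Phi/2$. By joint convexity of KL, $G(r)\le(\E\|U\|^2+sd)/(2r)$, which tends to zero. Hence $G(r)=\frac12\int_r^\infty\Phi$.

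Fix $r$ and put $r'=\sigma^2+r/t$. Since $s+\sigma^2=s/t$, we have $s+r'=(s+r)/t$. Take independent standard Gaussian vectors $\xi_1,\xi_2,\xi_3$, and consider the independent pairs
\[
(U,\;U+\sigma\xi_1),\qquad\big(\sqrt r\,\xi_2,\;\sqrt r\,\xi_2+\sqrt{r/t-r}\;\xi_3\big).
\]
The first has squared maximal correlation at most $t$, which is what \eqref{eq:stable} says. The second is Gaussian, with squared maximal correlation $t$. By Witsenhausen's theorem \cite{Witsenhausen}, the maximal correlation of a product of independent pairs is the largest of their maximal correlations. The first entries add up to $U_r$ and the second entries to $U_{r'}$. As $\E g_r(U_r)=0$, we obtain
\begin{equation}\label{eq:tensor}
\E\big\|\E[g_r(U_r)|U_{r'}]\big\|^2\le t\,\Phi(r).
\end{equation}
Moreover, $U_{r'}-U_r$ is Gaussian and independent of $U_r$. The convolution rule for scores and Tweedie's formula give
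\begin{align*}
\E[\nabla\log\varphi_r(U_r)|U_{r'}]&=\nabla\log\varphi_{r'}(U_{r'}),\\
\E[U_r|U_{r'}]&=U_{r'}+(r'-r)\nabla\log\varphi_{r'}(U_{r'}).
\end{align*}
It follows that
\[
\E[g_r(U_r)|U_{r'}]=\frac{s+r'}{s+r}\,g_{r'}(U_{r'})=\frac1t\,g_{r'}(U_{r'}).
\]
So \eqref{eq:tensor} becomes $\Phi(\sigma^2+r/t)\le t^3\Phi(r)$, and
\[
G(\sigma^2)=\frac1{2t}\int_0^\infty\Phi(\sigma^2+r/t)\,dr\le t^2\,G(0^+).
\]
Finally, $G(0^+)\le\KL(\nu_k\|\mcN(0,sI))$ by data processing.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:excess}]
Let $\tilde A(q)=\E\,\KL(P_K\|\mcN(\mu_K,(s+\sigma^2)I))$. We have $h(\tX|K)=J+h(\sigma\xi)$ and $s+\sigma^2=(1+\rho)\sigma^2$. Hence $(1+\rho)\tilde A$ equals $D-(1+\rho)J$ plus a constant. Together with \eqref{eq:slb}, this gives
\begin{equation}\label{eq:CA}
C(q)=C_0+\rho A(q)-(1+\rho)\tilde A(q),
\end{equation}
where $C_0$ does not depend on $q$. Since $q^*$ is stable, Lemma~\ref{lem:t2} yields $(1+\rho)\tilde A(q^*)\le\rho tA(q^*)$. For every $q$,
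\[
\rho(1-t)A(q^*)\le C(q^*)-C_0\le C(q)-C_0\le\rho A(q).
\]
As $1-t=1/(1+\rho)$, this proves \eqref{eq:excess}.

For a Gaussian mixture, the Bayes posterior has $A=0$. The minimizers of $S$ are then the clusterings with $A=0$, and the last display shows that these are exactly the minimizers of $C$. For such a clustering, $X$ is $\mu_K$ plus independent $\mcN(0,sI)$ noise. Comparing characteristic functions shows that $\mu_K$ follows the true mixing distribution.
\end{proof}

\subsection{Dropout and other corruptions}

Other noises lead to other distortions. In this subsection only, $X$ is uniform on a finite data set, and $\tX=(\tX_1,\dots,\tX_n)$ is any corruption whose components are independent given $X$. Let $T_j(x)$ be the law of $\tX_j$ given $X=x$, and set
\begin{align*}
B(q)&=\sum_j\E\,\KL\big(T_j(X)\,\|\,\E[T_j(X)|K]\big)\\
&=\sum_j\mcI(X;\tX_j|K).
\end{align*}
This is a Bregman K-means distortion \cite{Banerjee}, with cluster means as prototypes. For dropout of binary features with keep probability $u$, the distortion between $x$ and $\mu_k$ is $\sum_j\KL(\mathrm{Ber}(ux_j)\|\mathrm{Ber}(u\mu_{kj}))$.

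\begin{proposition}\label{prop:bregman}
For any such corruption, \eqref{eq:main} holds with $B$ in place of $D$.
\end{proposition}

\begin{proof}
The chain rule and conditional independence give
\[
J=B-\sum_j\mcI(\tX_j;\tX_{<j}|K)\le B.
\]
At a maximizer, append to the label a fresh sample $W\sim T_j(X)$. This cannot increase $L$, so
\begin{align*}
\mcI(\tX_j;\tX_{<j}|K)&=\mcI(W;\tX_{<j}|K)\le\mcI(W;\tX|K)\\
&\le t\,\mcI(W;X|K)=t\,\mcI(\tX_j;X|K).
\end{align*}
Summing over $j$ gives $B(q^*)\le(1+\rho)J(q^*)$. We conclude as in Proposition~\ref{prop:main}.
\end{proof}

\section{Properties of the local optima of ADM}

We return to Gaussian noise and drop global optimality.

\subsection{A guarantee for arbitrary data}

\begin{proposition}\label{prop:local}
Let $\rho\ge1$ and let $q$ be stable.
\begin{enumerate}
\item[(a)] If $L(q)\ge0$, then $S(q)\le(1+\rho)S^*$.
\item[(b)] If $q$ is a fixed point, then $S(q)\le5(1+\rho)S^*$, whatever the value of $L(q)$.
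\end{enumerate}
\end{proposition}

The condition in (a) holds along any ascent from the one-cluster solution. Its factor is optimal, by Proposition~\ref{prop:main}. Part (a) also covers a maximizer over a fixed number of labels whenever one more label would not raise the maximum, since such a maximizer is stable.

For (b), we need some regularity of $c_k$. The function $\log P_k(y)+\|y\|^2/(2\sigma^2)$ is a log-Laplace transform, hence convex. So $c_k$ is smooth with $\nabla^2c_k\preceq I/\sigma^2$, and
\begin{equation}\label{eq:semi}
c_k(x')\le c_k(x)+\nabla c_k(x)\cdot(x'-x)+\frac{\|x'-x\|^2}{2\sigma^2}.
\end{equation}
Minimizing the right side over $x'$ and using $c_k\ge0$ gives
\begin{equation}\label{eq:grad}
\|\nabla c_k\|^2\le\frac{2c_k}{\sigma^2},\qquad\E\|\nabla c_K(X)\|^2\le\frac{2J}{\sigma^2}.
\end{equation}
In particular, $e^{-c_k/t}\nabla c_k$ is uniformly bounded, so $Z$ can be differentiated under the integral. Jensen's inequality and convexity of KL give $0\le-\log Z(x)\le\E\|x-X\|^2/(2t\sigma^2)$, so $\log Z(X)$ is integrable.

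\begin{proof}[Proof of Proposition~\ref{prop:local}]
Let $q^\circ$ be any clustering, with distortion $D^\circ$, rate $R^\circ$ and prototypes $\mu^\circ_k$. Draw its label $K^\circ$ independently of $(K,\tX)$ given $X$. Put $V=D^\circ+R^\circ$, so that $V\le S(q^\circ)$. By data processing and Lemma~\ref{lem:JD},
\begin{equation}\label{eq:V}
J(q)\le\mcI(X;\tX)=\mcI(K^\circ;\tX)+J(q^\circ)\le V.
\end{equation}

(a) Lemma~\ref{lem:JD}, \eqref{eq:C} and \eqref{eq:V} give
\[
S(q)\le C(q)\le(1+\rho)\mcI(X;\tX)\le(1+\rho)V.
\]

(b) We still have $D(q)\le(1+\rho)V$, and it remains to bound the rate. Given $K^\circ$, draw $X'$ from that cluster, independently of everything else. The law of $K$ given $K^\circ$ is $\E[q(\cdot|X')|K^\circ]$. By convexity of KL,
\begin{align*}
R(q)&=\mcI(K;K^\circ)+\mcI(K;X|K^\circ)\\
&\le R^\circ+\E\,\KL\big(q(\cdot|X)\,\|\,q(\cdot|X')\big)\\
&=R^\circ+\tfrac1t\,\E\big[c_K(X')-c_K(X)\big].
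\end{align*}
The last line uses \eqref{eq:fixed}. The normalizing constants cancel because $X$ and $X'$ have the same law. Now $\E[X'|X,K,K^\circ]=\mu^\circ_{K^\circ}$ and $\E\|X'-X\|^2=4\sigma^2D^\circ$. By \eqref{eq:semi}, \eqref{eq:grad} and the Cauchy--Schwarz inequality,
\begin{align*}
\E[c_K(X')-c_K(X)]&\le\E\big[\nabla c_K(X)\cdot(\mu^\circ_{K^\circ}-X)\big]+2D^\circ\\
&\le2\sqrt{J(q)D^\circ}+2D^\circ\le2V+2D^\circ.
\end{align*}
Thus $R(q)\le4V/t$, that is, $\rho R(q)\le4(1+\rho)V$. In both parts, we finish by taking the infimum over $q^\circ$.
\end{proof}

Exact stability is not essential. Splits along the coordinate axes reach nearly the same guarantee after a bounded number of rounds.

\begin{proposition}\label{prop:rounds}
Consider $N$ points of diameter $\Lambda>0$, and let $\rho\ge1$ and $0<\epsilon<1$. Start from one cluster. In each round, try the $d$ splits with $f_k(x)=(x-\mu_k)_j/\Lambda$, $j=1,\dots,d$, and $\eta^2=\epsilon/\rho$. Accept one that raises $L$ by more than $\delta=\epsilon^2\sigma^2/(d\Lambda^2)$, and stop if there is none. Any steps that do not decrease $L$ may be inserted between rounds. Then at most $(\log N)/\delta$ splits are accepted, and the output satisfies
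\[
(1-\epsilon)S(q)\le(1+\rho)S^*+\rho\epsilon.
\]
\end{proposition}

\begin{proof}
The count follows from $0\le L\le\mcI(K;\tX)\le\log N$. By \eqref{eq:split}, \eqref{eq:psi} and \eqref{eq:immse}, the gains of the $d$ splits add up to at least
\[
\frac{\epsilon\sigma^2}{\rho\Lambda^2}\big[(1-\epsilon)D-(1+\rho)J\big].
\]
At termination this is at most $d\delta$, so $(1-\epsilon)S\le C+\rho\epsilon$. Since $L\ge0$, \eqref{eq:C} and \eqref{eq:V} give $C\le(1+\rho)S^*$.
\end{proof}

The inserted steps can be exact ADM updates, or the pruning to $N$ labels described in Appendix~\ref{app:exist}.

\subsection{Recovery of the true classes}

Let $Y\in\{1,\dots,M\}$ be a hidden class. The label $K$ is independent of $Y$ given $X$. A clustering can fail by merging classes, which we measure by
\[
\mathrm{err}(q)=\min_g\Pr\big(g(K)\ne Y\big).
\]
It can also fail by subdividing them, which we measure by $\mcI(K;X|Y)$. Both quantities vanish exactly when $K$ is the true class up to randomly duplicated labels.

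With $e_Y$ the one-hot vector of $Y$, we measure the overlap of the classes under noise by
\begin{align*}
\varepsilon_1&=\E\big\|e_Y-\E[e_Y|\tX]\big\|^2,\\
\varepsilon_2&=\sigma^{-2}\,\E\big\|\E[X|\tX,Y]-\E[X|\tX]\big\|^2.
\end{align*}
The first is the squared loss of the best \emph{supervised} classifier on corrupted inputs. The second is what a denoiser gains from being told the class.

\begin{proposition}\label{prop:recovery}
\begin{enumerate}
\item[(a)] For arbitrary classes, every stable clustering satisfies $\mathrm{err}(q)\le(1+\rho)\varepsilon_1$.
\item[(b)] Suppose that each class has a density $e^{-V_j}$ with $V_j(x)-\|x\|^2/(2v)$ convex, where $v<s$. Let $\kappa=v/(v+\sigma^2)<t$. Then every fixed point satisfies
\[
\mcI(K;X|Y)\le\frac{v\,\varepsilon_2}{2\sigma^2(t^2-\kappa^2)}.
\]
\item[(c)] Suppose that the classes are Gaussian, with arbitrary weights, a common covariance $0\prec\Sigma\preceq vI$, and means at least $\Delta$ apart. For $\rho=1$ and $\sigma^2=2v$, every stable fixed point satisfies
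\begin{align*}
\mathrm{err}(q)&\le Me^{-\Delta^2/(24v)},\\
\mcI(K;X|Y)&\le3Me^{-\Delta^2/(48v)}.
\end{align*}
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Since $\max_jw_j\ge\sum_jw_j^2$ for a probability vector $w$, we have $\mathrm{err}(q)\le\E\|e_Y-\E[e_Y|K]\|^2$. Let $\phi=\E[e_Y|X]$. By orthogonality and \eqref{eq:master}, the right side is
\begin{align*}
&\E\|e_Y-\phi\|^2+\E\|\phi-\E[\phi|K]\|^2\\
&\quad\le\E\|e_Y-\phi\|^2+(1+\rho)\E\|\phi-\E[\phi|\tX]\|^2\le(1+\rho)\varepsilon_1.
\end{align*}

(b) We use the following fact. Let $\beta$ have a density $e^{-V}$ with $V(x)-\|x\|^2/(2w)$ convex, and let $\beta'\propto r\beta$ with $r$ positive and continuously differentiable. The transportation and logarithmic Sobolev inequalities \cite{BE,OV} give
\begin{equation}\label{eq:lsi}
\frac{\|\E_{\beta'}X-\E_\beta X\|^2}{2w}\le\KL(\beta'\|\beta)\le\frac w2\,\E_{\beta'}\|\nabla\log r\|^2.
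\end{equation}
Put $r_k=e^{-c_k/t}/Z$ and $F=\E\|\nabla\log r_K(X)\|^2$. The law of $X$ given $(Y,K)$ is proportional to $r_K$ times its law given $Y$. So \eqref{eq:lsi} with $w=v$ gives
\begin{equation}\label{eq:IF}
\mcI(K;X|Y)\le vF/2.
\end{equation}

We now bound $F$ in terms of itself. The vector $-t\nabla\log r_k(x)$ is $\nabla c_k(x)$ minus its mean over $k\sim q(\cdot|x)$. Thus $F<\infty$ by \eqref{eq:grad}, and $t^2F\le\E\|\nabla c_K(X)-b(X)\|^2$ for every function $b$. By Tweedie's formula,
\[
\nabla c_K(X)=\sigma^{-2}\,\E\big[\tX-\E[X|\tX,K]\,\big|\,X,K\big].
\]
Choose $b(X)=\sigma^{-2}\E[\tX-\E[X|\tX]\,|\,X]$. Jensen's inequality, used twice, and orthogonality give
\begin{align}
\sigma^4t^2F&\le\E\big\|\E[X|\tX,K]-\E[X|\tX]\big\|^2\nonumber\\
&\le\E\big\|\E[X|\tX,Y,K]-\E[X|\tX]\big\|^2\nonumber\\
&=\sigma^2\varepsilon_2+\E\big\|\E[X|\tX,Y,K]-\E[X|\tX,Y]\big\|^2.\label{eq:self}
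\end{align}
The law of $X$ given $(\tX,Y)$ satisfies the hypothesis of \eqref{eq:lsi} with $w=(1/v+1/\sigma^2)^{-1}=\kappa\sigma^2$. Conditioning on $K$ again multiplies this law by $r_K$, up to normalization. The last term of \eqref{eq:self} is therefore at most $\kappa^2\sigma^4F$. Hence $(t^2-\kappa^2)F\le\varepsilon_2/\sigma^2$, and \eqref{eq:IF} gives the claim.

(c) Let the classes have weights $\alpha_j$ and means $m_j$. Write $w_j=\Pr(Y=j|\tX)$, $\Gamma=\Sigma+\sigma^2I$ and
\[
\delta_{ij}^2=(m_i-m_j)^T\Gamma^{-1}(m_i-m_j)\ge\Delta^2/(3v).
\]
The inequality $ab/(a+b)\le\sqrt{ab}/2$ and a Gaussian integral give $\E[w_iw_j]\le\frac12\sqrt{\alpha_i\alpha_j}\,e^{-\delta_{ij}^2/8}$. Also, $\sum_{i<j}\sqrt{\alpha_i\alpha_j}\le M/2$. Therefore
\[
\varepsilon_1=2\sum_{i<j}\E[w_iw_j]\le\frac M2e^{-\Delta^2/(24v)}.
\]
Next, $\E[X|\tX,Y]=\tX-\sigma^2\Gamma^{-1}(\tX-m_Y)$ and $\sigma^2\Gamma^{-2}\preceq\Gamma^{-1}$. Using $ze^{-z/16}\le6$, we get
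\[
\varepsilon_2\le\sum_{i<j}\delta_{ij}^2\,\E[w_iw_j]\le\frac{3M}2e^{-\Delta^2/(48v)}.
\]
Here $t=1/2$ and $\kappa=1/3$, so the bounds in (a) and (b) are $2\varepsilon_1$ and $9\varepsilon_2/5$.
\end{proof}

\subsection{Comparison with the local optima of K-means}

We now apply the same two tests to the loss \eqref{eq:km}. Its fixed points satisfy $q(dk|x)\propto e^{-\|x-\mu_k\|^2/\tau}\pi(dk)$. A split changes it by
\[
\eta^2\,\E\Big[\frac\tau2\Var_K f_K-\|\mathrm{Cov}_K(X,f_K)\|^2\Big]+O(\eta^4).
\]
A clustering is thus \emph{stable for K-means} exactly when almost every cluster has covariance at most $(\tau/2)I$ \cite{Rose}. This test sees only second moments, whereas \eqref{eq:stable} sees everything that a classifier can predict from the corrupted input.

\begin{proposition}\label{prop:bad}
\begin{enumerate}
\item[(a)] For every $\tau>0$ and $N\ge2$, there are $N$ points on which soft K-means has a stable fixed point whose loss is at least $(N-1)/(4\log N)$ times the optimum.
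\item[(b)] For every $M\ge2$, there is a balanced mixture as in Proposition~\ref{prop:recovery}(c), with $\Delta=\sqrt{Mv}/2$, for which the following holds at every temperature. Either soft K-means has a stable fixed point independent of $Y$, or all its stable clusterings have $\mcI(K;X|Y)\ge\log2$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Take the points $ae_1,\dots,ae_N$ with $a^2=N\tau/4$. Their covariance is at most $(\tau/4)I$, so the one-cluster solution is a stable fixed point. Its loss is $(N-1)\tau/4$. Giving each point its own cluster costs $\tau\log N$.

(b) Let $X=(U,U_0)\in\Real^M\times\Real$. Given $Y$, let $U\sim\mcN(ae_Y,\frac v8I)$ with $a^2=Mv/8$, and let $U_0\sim\mcN(0,v)$ be independent of $(U,Y)$. The covariance of $U$ is at most $(v/4)I$.

If $\tau/2\ge v$, the one-cluster solution is a stable fixed point. If $v/4\le\tau/2<v$, write $U_0=K+\zeta$, with $K\sim\mcN(0,v-\tau/2)$ and $\zeta\sim\mcN(0,\tau/2)$ independent of each other and of $(U,Y)$. The prototypes are $(\E U,k)$, so this clustering is a fixed point by Bayes' rule. Its clusters have covariance at most $(\tau/2)I$, and it is independent of $Y$.

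If $\tau/2<v/4$, every stable clustering has $\Var(U_0|K)\le v/4$. Since the Gaussian maximizes entropy at a given variance,
\[
\mcI(K;X|Y)\ge h(U_0)-h(U_0|K)\ge\log2.\qedhere
\]
\end{proof}

On the mixture in (b), both errors of every stable ADM fixed point are exponentially small in $M$, by Proposition~\ref{prop:recovery}(c). This comparison concerns the two objectives under the same local test. It says nothing against K-means with careful seeding or non-local moves.

\section{Conclusion}

The link to K-means proposed in \cite{Jabi} holds when the regularization comes from input noise. It is exact on Gaussian mixtures of matching variance, and it holds within the sharp factor $1+\rho$ on all data. The two objectives differ much more in their local optima. Every stable fixed point of the discriminative objective is a good global solution of soft K-means, while soft K-means has stable fixed points that are arbitrarily bad. This gives a reason why a discriminative model can outperform K-means even when both seek similar clusters.

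We have not determined the best constant in Proposition~\ref{prop:local}(b), nor shown that ADM without splitting reaches a stable point. It also remains open how large a network must be to detect every profitable split, and what changes when the noise acts on hidden layers.

\appendices

\section{Proof of Lemma~\ref{lem:exist}}\label{app:exist}

Let $\mu$ be the law of $X$, and let $j(\nu)$ be the value of $\mcI(X;\tX)$ when $X\sim\nu$. If $\Pi$ denotes the law of the random measure $\nu_K$, then
\[
C(q)=\int\big[(1+\rho)\,j(\nu)+\rho\,\KL(\nu\|\mu)\big]\,\Pi(d\nu).
\]
Every $\Pi$ with barycenter $\mu$ and finite cost comes from a clustering, with $\nu$ itself as the label. The set of $\Pi$ with barycenter $\mu$ is tight and weakly closed, hence compact. The integrand is non-negative and weakly lower semicontinuous, because KL is jointly lower semicontinuous. The minimum is therefore attained.

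On $N$ points, the integrand is continuous on the simplex, so Carath\'eodory's theorem gives a finitely supported minimizer. For finitely many given clusters $\nu_k$, optimizing the weights is a linear program with the $N$ constraints $\sum_k\pi_k\nu_k=\mu$. It has a solution with at most $N$ positive weights. This prunes any finite clustering to $N$ labels without decreasing $L$.

A maximizer $q$ is stable, since no split can increase $L$. Let $c_k$ and $\pi$ be those of $q$. For any $q'$ on the same label space, with label $K'$, the variational formula for mutual information gives
\[
J(q')+tR(q')\le\E\,c_{K'}(X)+t\,\E\,\KL\big(q'(\cdot|X)\,\|\,\pi\big),
\]
with equality at $q'=q$. As $q$ minimizes the left side, it minimizes the right side too. By the Gibbs variational principle, it has the form \eqref{eq:fixed}. \qed

\section{Optimality of the factor in Proposition~\ref{prop:main}}\label{app:sharp}

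Fix $\theta\in(t,1)$, and put $b=\theta\log N$ and $\alpha=\sqrt{2b}$. Take the $N$ points $\sigma\alpha e_i$ in $\Real^N$. The one-cluster solution shows that $S^*\le\theta\log N$.

We claim that every distribution $\nu$ on these points satisfies
\begin{equation}\label{eq:claim}
j(\nu)\ge\theta\,\mcH(\nu)-\sqrt{2\log N}-2.
\end{equation}
Let $i\sim\nu$ be the index of $X$, and let $\ell_n=\exp(\alpha\tX_n/\sigma-b)$ be the likelihood ratio of point $n$ against pure noise. Given $i$ and $\xi_i$, we have $\log\ell_i=b+\alpha\xi_i$ and $\E\ell_n=1$ for $n\ne i$. By Jensen's inequality,
\begin{align*}
j(\nu)&=\E\log\frac{\ell_i}{\sum_n\nu(n)\ell_n}\ge-\E\log\big(\nu(i)+1/\ell_i\big)\\
&\ge\E\min\Big\{\log\frac1{\nu(i)},\,b\Big\}-\alpha\,\E|\xi_i|-\log2.
\end{align*}
The minimum is at least $\theta\min\{\log(1/\nu(i)),\log N\}$, which is at least
\[
\theta\Big(\log\frac1{\nu(i)}-\frac1{N\nu(i)}\Big).
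\]
Since $\E[1/(N\nu(i))]\le1$ and $\E|\xi_i|\le1$, this proves \eqref{eq:claim}.

Now let $q^*$ be any maximizer. Giving each point its own cluster shows that $C(q^*)\le\rho\log N$. As $R(q^*)=\log N-\mcH(X|K)$, this means $J(q^*)\le t\,\mcH(X|K)$. Averaging \eqref{eq:claim} over the clusters of $q^*$, we obtain
\[
(\theta-t)\,\mcH(X|K)\le\sqrt{2\log N}+2.
\]
Hence $S(q^*)\ge\rho R(q^*)=(\rho-o(1))\log N$, and $S(q^*)/S^*\ge\rho/\theta-o(1)$ as $N\to\infty$. Letting $\theta$ decrease to $t$ gives $\rho/t=1+\rho$. \qed

\end{document}
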